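# What Depth Costs in Polynomial Time: Conditional Lower Bounds for Deep Variation-Norm ReLU Regression and a Square-Root Law for Scalar Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a polynomial-time estimator attain the minimax risk of deep variation-norm ReLU regression? We consider $n$ noisy observations of a univariate composition of $L$ ReLU blocks of width $w$ and total cost at most $A$, with unit output bound and noise level. With unlimited computation, $\widetilde O(L^2w^2)$ samples suffice. Put $\kappa=(A/L)^L$ and $K=\min\{(w+1)^L,\sqrt\kappa\}$. If local pseudorandom generators with polynomial stretch exist, $w\ge n^{\Omega(1)}$ and $\kappa\ge n^{-1/2}$, the best polynomial-time risk is $\min\{1,(w+1)^L/n,\kappa^{2/5}n^{-4/5}\}$ up to a factor $n^{o(1)}$. About $K$ samples are then needed. The answer changes for scalar chains, whose blocks all map $\mathbb R$ to $\mathbb R$. For $A\ge L$ and $Lw/\varepsilon=K^{o(1)}$, we give a polynomial-time estimator that reaches risk $\varepsilon$ from $K^{1/2+o(1)}$ samples, unconditionally. Under the noisy XOR conjecture, for $w\ge n^{\Omega(1)}$ and fixed $\delta>0$, no polynomial-time estimator reaches risk $o(1/\log n)$ on scalar chains from $K^{1/2-\delta}$ samples.

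## 1 Introduction

A deep univariate ReLU network has two very different sizes. It has $O(Lw^2)$ parameters, but its graph can have $(w+1)^L$ affine pieces (Telgarsky, 2016). An estimator that searches over networks pays roughly for the parameters. An estimator that fits a spline pays for the pieces, and it runs in polynomial time.

Jiang, Gao and Cai (2026) study such networks when the variation costs of the blocks sum to at most $A$. With $\kappa=(A/L)^L$, they bound the minimax risk by $\widetilde O(L^2w^2/n)$ and by $O(1/n+\kappa^{2/5}n^{-4/5})$. They show that the first bound is nearly attained at large budgets, and that the second is attained when $1\le(\kappa^2n)^{1/5}\le\lfloor w/3\rfloor$. Their estimators search exponentially large nets, and they leave the computational cost open. They also set aside scalar chains, the class obtained by reading the block norm of Ganguli and Constantinescu (2026) literally. We ask:

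> *How much of the minimax rate survives when the estimator must run in polynomial time? Does the answer depend on whether the blocks pass vectors or scalars?*

Hardness results for networks on $\mathbb R^p$ do not answer this. In one dimension a polynomial budget always permits learning in polynomial time, so the issue is the exponent of the sample size. To find it, a reduction must waste almost none of the depth, width or budget.

**Our contributions.** For vector-valued blocks we determine the polynomial-time risk up to $n^{o(1)}$, assuming local pseudorandom generators, $w\ge n^{\Omega(1)}$ and $\kappa\ge n^{-1/2}$ (Theorem 3.1). Spline fitting is optimal in this sense. The term $L^2w^2/n$ must be replaced by $(w+1)^L/n$, and the term $\kappa^{2/5}n^{-4/5}$ cannot be improved. A polynomial gap from the minimax risk appears already at three blocks.

For scalar chains, spline fitting is far from optimal. A bounded chain of total variation $V$ can be learned to risk $\varepsilon$ in polynomial time from $V^{1/2+o(1)}$ samples, provided $Lw/\varepsilon=V^{o(1)}$ (Theorem 3.2). This needs no hardness assumption and no condition on knots or slopes. At this sample size, most oscillations of the target may contain no observation. Under the noisy XOR conjecture, and for $w\ge n^{\Omega(1)}$, the exponent $1/2$ is necessary for risk $o(1/\log n)$, also within the budget (Theorem 3.3).

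At fixed depth and budget $Lw^2$, the two assumptions thus give sample size $w^{L+o(1)}$ for vector-valued blocks and $w^{L/2+O(\sqrt L)}$ for scalar ones. Unlimited computation needs at most $w^{2+o(1)}$ (Corollary 3.4).

**Main proof ideas.** A block that splits each affine piece into $b$ oscillations uses about $b$ atoms and has cost about $b^2$. We show that, at almost the same price, it can also advance a short pseudorandom seed by one level of a $b$-ary tree. The output then cannot be told apart efficiently from a random spline hypercube.

A scalar chain has a rigidity that prevents this. After any number of blocks, its affine pieces have at most $Lw+2$ distinct endpoint values. As a result, a typical short window of the target is nearly flat or has rescaled copies that fill a noticeable part of the domain. Testing whether two windows agree takes only the square root of the number of samples needed to estimate them. Our estimator finds the copies, pools their observations, and repeats inside the window.

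### 1.1 Related work and scope

The cost comes from Parhi and Nowak (2022). Nakhleh and Nowak (2026) study a different normalization. Ganguli and Constantinescu (2026) compare kernel regression with the minimax risk, whereas our lower bounds apply to all efficient estimators but do not cover their constant-width example. The best efficient guarantees we know for either class come from spline fitting (Mammen and van de Geer, 1997; Acharya et al., 2016). Theorem 3.1(a) is of this classical kind.

Gaps between statistical and computational sample size go back to Decatur, Goldreich and Ron (1999). Our tree is that of Goldreich, Goldwasser and Micali (1986). The closest hardness results are those of Daniely and Vardi (2021) and Chen et al. (2022), in high dimension. From them we take the encoding of local predicates by neurons and the idea of forcing the output to zero where bits are ambiguous. The new step is a realization that is nearly lossless in depth, width and cost at once.

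Square-root thresholds are known in tensor completion, together with their link to XOR (Barak and Moitra, 2016), and there are such algorithms for tensor trains (Cai, Li and Xia, 2022). In those problems the product structure is given. A chain has unknown knots, and its copies have unknown positions and scales. Our estimator borrows from quadratic functional estimation (Bickel and Ritov, 1988; Kong and Valiant, 2018), non-local means (Buades, Coll and Morel, 2005) and fractal coding (Jacquin, 1992). Tracking the images of knots is standard in interval dynamics (Milnor and Thurston, 1988). Turning binary noise into Gaussian noise is a device of Ma and Wu (2015).

## 2 Problem setup

**Regression model.** Let $\mu$ be uniform on $[0,2)$. We observe $n$ independent pairs $(T_i,Y_i)$ with $T_i\sim\mu$ and $Y_i=f(T_i)+\xi_i$, where $\xi_i\sim N(0,1)$ is independent of $T_i$. The *risk* of $\widehat f$ over a class is the supremum of $\mathbb E\|\widehat f-f\|_{L^2(\mu)}^2$ over that class.

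**Blocks and classes.** With $\rho(u)=\max\{u,0\}$, a block is a map
$$s(x)=\sum_k v_k\rho(w_k^\top x-b_k)+Cx+c_0 .$$
The terms of the sum are its atoms. Its cost is
$$\sum_k\|v_k\|_1\|w_k\|_2+\|s(0)\|_1+\sum_h\|s(\mathbf e_h)-s(0)\|_1,$$
where $\mathbf e_h$ runs over the standard basis. Let $L\ge2$ and $w\ge1$. We compose $L$ blocks with scalar input and output, at most $w$ atoms each, and intermediate dimensions at most $w$. The class $\mathcal C_{L,w}(A)$ consists of the functions on $[0,2)$ with $\|f\|_\infty\le1$ whose infimal total cost is at most $A$. The subclass $\mathcal S_{L,w}(A)$ of *scalar chains* is defined in the same way with all intermediate dimensions equal to one.

**Notation.** Put
$$\kappa=(A/L)^L,\qquad K=\min\{(w+1)^L,\sqrt\kappa\},\qquad \Psi=\min\Big\{\frac{(w+1)^L}{n},\ \kappa^{2/5}n^{-4/5}\Big\}.$$
We write $\operatorname{TV}$ for total variation and $\|\cdot\|$ for the $L^2$ norm under the uniform law. Constants $C$ are universal. A block cuts an affine piece of its input path at most $w$ times, so every $f\in\mathcal C_{L,w}(A)$ has at most $(w+1)^L$ pieces.

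**Imported facts.** We use four results of Jiang, Gao and Cai (2026).

- **(F1)** For $f\in\mathcal C_{L,w}(A)$, the measure $|f''|$ has mass at most $2\kappa$ on $(0,2)$ (their Proposition 3.1).
- **(F2)** The minimax risk over $\mathcal C_{L,w}(A)$ is at most $CL^2w^2\log(2Lw)\log(en)/n$ (Theorem 3.2).
- **(F3)** It is at least $\frac1{16}\min\{\kappa^2,1/n\}$ (Lemma H.1).
- **(F4)** If $|f|\le1$, least squares over a finite class $\mathcal G$ of $[-1,1]$-valued functions has expected squared error at most $C\min_{g\in\mathcal G}\|g-f\|^2+C\log(2|\mathcal G|)/n$ (Lemma G.1).

**Efficient estimators.** The parameters $L,w,A$ may depend on $n$. An estimator is *efficient* if randomized circuits of size $n^{O(1)}$ compute $\widehat f(t)\in[-1,1]$ from $t$ and the sample, given to polynomially many bits. The output need not be a network. Our own estimators are uniform algorithms. We describe all procedures in real arithmetic, since polynomial precision affects their guarantees only by exponentially small terms.

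**Hardness assumptions.** A Boolean map is *$r$-local* if each output bit depends on at most $r$ input bits.

**Assumption P** (local generators). For some constants $r_0$ and $\zeta>0$, there are $r_0$-local maps $\{0,1\}^\nu\to\{0,1\}^{\lceil\nu^{1+\zeta}\rceil}$ such that every polynomial-size circuit family has advantage $\nu^{-\omega(1)}$ in distinguishing the image of a uniform seed from a uniform string.

**Assumption X** (noisy XOR). For some $\theta\in(0,1)$, the following holds for all fixed $d\ge2$ and $\delta>0$. Let $x\in\{\pm1\}^N$ be uniform. An equation is a uniform $d$-subset $Q\subset[N]$ with label $e\prod_{h\in Q}x_h$, where $e$ is an independent sign of mean $\theta$. Every polynomial-size circuit family has advantage $o(1)$ in distinguishing $N^{d/2-\delta}$ such equations from equations with uniform labels.

Assumption P originates with Goldreich (2000), and a version of it is used by Jain, Lin and Sahai (2021). Assumption X is the usual planted form of the conjectures of Feige (2002) and Alekhnovich (2003). Kothari et al. (2017) prove sum-of-squares lower bounds at the same threshold.

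## 3 Main results

We first treat the full class, then scalar chains, and then compare the two at fixed depth.

### 3.1 Vector-valued blocks: splines are optimal

**Theorem 3.1** (Polynomial-time risk). *Let $n\ge2$ and $\kappa\ge n^{-1/2}$.*

*(a) An efficient estimator has risk at most $C\min\{1,\Psi\log n\}$ over $\mathcal C_{L,w}(A)$.*

*(b) Suppose Assumption P holds. Fix $\beta,\delta\in(0,1]$ and let $w\ge n^\beta$. For all large $n$, every efficient estimator has risk at least $c_\beta\min\{1,n^{-\delta}\Psi\}$ over $\mathcal C_{L,w}(A)$, where $c_\beta>0$ depends only on $\beta$.*

Here and below, how large $n$ must be may depend on the estimator. For $L=2$, part (a) attains the bound (F2) efficiently. For $L=3$, $w=\lceil n^{2/5}\rceil$ and $A=3w^2$, the minimax risk is $\widetilde O(n^{-1/5})$, yet by part (b) no efficient estimator is uniformly consistent.

The gap does not need a large budget. At fixed $L$, with $A=L$ and $w=\lceil n^{1/(5L)}\rceil$, the efficient risk is $n^{-4/5+o(1)}$, while the minimax risk is $\widetilde O(n^{-1+2/(5L)})$.

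### 3.2 Scalar chains: a square-root law

**Theorem 3.2** (Estimation by pooling). *Let $V\ge1$, $\varepsilon\in(0,1]$, and let $d\ge1$ be an integer. Suppose*
$$n\ge V^{1/2+1/d}\,\log(2V)\,(dLw/\varepsilon)^{Cd}.$$
*Then an estimator running in time $n^{C}$ has risk at most $\varepsilon$ over all compositions $f$ of $L$ scalar blocks of width $w$ with $\|f\|_\infty\le1$ and $\operatorname{TV}(f)\le V$. If $A\ge L$, this covers $\mathcal S_{L,w}(A)$ with $V=8K$.*

If $Lw/\varepsilon=K^{o(1)}$, letting $d$ grow slowly gives sample size $K^{1/2+o(1)}$.

**Theorem 3.3** (Lower bound for chains). *Suppose Assumption X holds. Fix $\beta,\delta\in(0,1]$, and let $w\ge n^\beta$ and $K\ge n^{2+\delta}$. For all large $n$, every efficient estimator has risk at least $c_\theta/\log n$ over $\mathcal S_{L,w}(A)$, where $c_\theta>0$ depends only on $\theta$.*

### 3.3 The sample exponent at fixed depth

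Fix $L$ and $a>0$, and let $A=Lw^a$. The *efficient sample exponent* of a class is the infimum of those $\alpha>0$ for which, with $w=\lceil n^{1/\alpha}\rceil$, some efficient estimator has risk $o(1/\log n)$.

**Corollary 3.4** (Two exponents). *Let $\gamma=L\min\{1,a/2\}\ge1$. Under Assumption P, the efficient sample exponent of $\mathcal C_{L,w}(A)$ is $\gamma$. Under Assumption X, that of $\mathcal S_{L,w}(A)$ lies in $[\gamma/2,\ \gamma/2+C\sqrt\gamma]$. Without the requirement of efficiency, both exponents are at most $2$.*

## 4 Proof overview and key lemmas

### 4.1 Lower bounds: one tree level per block

Call a block *plain* if it has no affine part and $s(0)=0$. Put $M(s)=\sum_k\|v_k\|_1\|w_k\|_1$. The first lemma adapts the balancing of gains in Jiang, Gao and Cai (2026, Lemma 4.2).

**Lemma 4.1** (Balancing). *Let $d\le L$, and let $s_d\circ\dots\circ s_1:\mathbb R\to\mathbb R$ consist of plain blocks within the width constraints, with $M(s_\ell)\le M$. If $0<\lambda(2M)^d\le\kappa$, then $\lambda\,s_d\circ\dots\circ s_1$ has an $L$-block representation of cost at most $A$. It is scalar if all $s_\ell$ are.*

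*Proof.* A plain block costs at most $2M(s)$, since the first and last sums in its cost are each at most $M(s)$. Let $a=(\lambda(2M)^d)^{1/L}\le A/L$ and $g=a/(2M)$. Replace $s_\ell$ by $u\mapsto g^\ell s_\ell(g^{1-\ell}u)$, which is plain and costs at most $a$. Append $L-d$ blocks $u\mapsto au$, each of cost $a$. The total gain is $g^da^{L-d}=\lambda$. ∎

We use a tent and a trapezoid, both of height one and zero outside $(0,1)$:
$$\Lambda(u)=2\rho(u)-4\rho(u-\tfrac12)+2\rho(u-1),$$
$$\psi(u)=3\big[\rho(u)-\rho(u-\tfrac13)-\rho(u-\tfrac23)+\rho(u-1)\big].$$
Fix integers $b\ge1$ and $d\ge2$. For $0\le j<b$, put $p_j(y)=\Lambda(3(by-j)-1)$ and $q_j(y)=\psi(by-j)$. Then $q_j=1$ wherever $p_j>0$. For $\mathbf j\in\{0,\dots,b-1\}^d$, define
$$\varphi_{\mathbf j}(t)=q_{j_d}\circ p_{j_{d-1}}\circ\dots\circ p_{j_1}(t/2).$$
At most one $\varphi_{\mathbf j}$ is nonzero at any point. We have $\int_0^1q_j^2=5/(9b)$, and $\int_0^1u\circ p_j=(3b)^{-1}\int_0^1u$ whenever $u(0)=0$. Hence
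$$3^{-d}b^{-d}\le\|\varphi_{\mathbf j}\|^2\le b^{-d}.\tag{1}$$

**Lemma 4.2** (Tree realization). *Let $G_0,\dots,G_{b-1}:\{0,1\}^\nu\to\{0,1\}^\nu$ be $r$-local. For a seed $z^0$, let $\omega_{\mathbf j}$ be the first bit of $G_{j_d}\circ\dots\circ G_{j_1}(z^0)$. Then $\sum_{\mathbf j}\omega_{\mathbf j}\varphi_{\mathbf j}$ is a composition of $d$ plain blocks. Each has dimensions at most $\nu+1$, at most $C_r\nu b$ atoms, and $M(s)\le C_r\nu b^2$.*

*Proof.* Suppose bit $i$ of $G_j$ reads the coordinates in $Q_{ji}$, and let $\mathcal A_{ji}\subset\{0,1\}^{Q_{ji}}$ be the patterns on which it equals one. For such a pattern $\pi$, put
$$H_\pi(z)=\sum_{h:\pi_h=0}z_h+\sum_{h:\pi_h=1}(1-z_h).$$
This affine function is nonnegative on $[0,1]^\nu$, and it counts mismatches when $z$ is binary. Define a block $(y,z)\mapsto(y',z')$ by
$$y'=\sum_jp_j(y),\qquad z_i'=\sum_j\sum_{\pi\in\mathcal A_{ji}}q_j\big(y-H_\pi(z)\big).$$
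It has at most $3b+2^{r+2}\nu b$ atoms, and $M(s)\le24b^2+12(r+1)2^r\nu b^2$. Consider two kinds of input.

- *$y=0$ and $z\in[0,1]^\nu$.* All arguments of $p_j$ and $q_j$ are nonpositive, so $(y',z')=0$. In particular, the block is plain.
- *$y\in(0,1]$ and $z$ is binary.* A mismatched pattern has $y-H_\pi(z)\le0$ and contributes nothing. So $z'=\sum_jq_j(y)G_j(z)\in[0,1]^\nu$. If $y'>0$, then $p_j(y)>0$ for exactly one $j$, and $z'=G_j(z)$.

In both cases the output is again of one of these kinds. Use the block $d$ times, substituting $(t/2,z^0)$ in the first copy and keeping only $z_1'$ in the last.

By induction, $y>0$ after $\ell$ blocks exactly when $p_{j_\ell}\circ\dots\circ p_{j_1}(t/2)>0$ for some $j_1,\dots,j_\ell$. In that case $y$ equals this value and $z=G_{j_\ell}\circ\dots\circ G_{j_1}(z^0)$. Applying the last block gives $\sum_{\mathbf j}\omega_{\mathbf j}\varphi_{\mathbf j}$. ∎

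The identity holds even at inputs where the state is not binary. The target therefore depends on the seed only through $\omega$.

For scalar chains we store a single bit, in the sign of the state. Put
$$y_0=t/2,\qquad j_\ell=\lfloor by_{\ell-1}\rfloor,\qquad y_\ell=\Lambda(by_{\ell-1}-j_\ell).$$
The tent preserves the uniform law. So under $\mu$, the variables $j_1,\dots,j_d,y_d$ are independent and uniform.

**Lemma 4.3** (Parity chain). *For any signs $x_{\ell,j}$, the function $y_d\prod_{\ell=1}^dx_{\ell,j_\ell}$ agrees almost everywhere with a composition of $d$ plain scalar blocks. Each is bounded by one, has $6b$ atoms, and has $M(s)\le16b^2$.*

*Proof.* Take $s_\ell(u)=\sum_{j=0}^{b-1}x_{\ell,j}\big[\Lambda(bu-j)-\Lambda(-bu-j)\big]$, with $u=t/2$ in the first block. It maps $\pm y_{\ell-1}$ to $\pm x_{\ell,j_\ell}y_\ell$. ∎

Appendices A and C derive the two lower bounds from these lemmas.

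### 4.2 Upper bound: recurrence, comparison, pooling

Rescale the domain to $[0,1]$. A *chain* now means a composition of $L$ continuous piecewise-affine maps $s_\ell:\mathbb R\to\mathbb R$, each with at most $w$ knots. The *profile* of a function $u$ on $I=[a,a']$ is
$$u_I(x)=u\big(a+(a'-a)x\big),\qquad x\in[0,1].$$
A profile of a chain is a chain, with no larger sup norm or variation. A *window* is one of the intervals $[j/m,(j+1)/m]$, $0\le j<m$. Put $P=Lw+2$.

**Lemma 4.4** (Recurrence). *Let $\phi$ be a chain with $|\phi|\le1$ on $[0,1]$, and let $m\ge R\ge1$. All but a fraction $2P^3/R$ of the windows $W$ have one of the following properties.*

- *Flat: the oscillation of $\phi$ on $W$ is at most $2/R$.*
- *Recurrent: there are non-overlapping intervals $W'\subset[0,1]$ with $\phi_{W'}=\phi_W$, each of length at least $1/m$, and of total length at least $R^{-3}$.*

*Proof.* Let $F_\ell=s_\ell\circ\dots\circ s_1$, with $F_0$ the identity. Start from the partition $\mathcal I_0=\{[0,1]\}$. To form $\mathcal I_\ell$, cut each cell of $\mathcal I_{\ell-1}$ where $F_{\ell-1}$ equals a knot of $s_\ell$. Make no cut if $F_{\ell-1}$ is constant on the cell. Each cell has at most $w+1$ children, and $F_\ell$ is affine on the cells of $\mathcal I_\ell$.

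Let $B_0=\{0,1\}$ and $B_\ell=s_\ell(B_{\ell-1}\cup\{\text{knots of }s_\ell\})$, so that $|B_\ell|\le P$. By induction, $F_\ell$ maps all endpoints of cells of $\mathcal I_\ell$ into $B_\ell$. Call the ordered pair of endpoint values the *type* of a cell. Each level has at most $P^2$ types. Cells of the same level and type have the same profile of $F_\ell$, and hence of $\phi$.

Let $I_\ell(x)$ be the cell of $\mathcal I_\ell$ containing $x$. Call $x$ *bad* if one of the following holds at some level $\ell$.

1. $\ell\ge1$ and $|I_\ell(x)|<|I_{\ell-1}(x)|/R$.
2. $x$ is within $|I_\ell(x)|/R$ of an endpoint of $I_\ell(x)$.
3. The cells of $\mathcal I_\ell$ that have the type of $I_\ell(x)$ and are at least as long have total length below $1/R$.

At one level, the first two events have measure at most $(w+1)/R$ and $2/R$. For the third, fix a type and take the shortest cell of that type for which the event holds. Its own condition shows that all such cells have total length below $1/R$. The third event therefore has measure at most $P^2/R$. Since $L+1\le P$ and $w+1\le P$, the bad points have measure at most $P(P+2+P^2)/R\le2P^3/R$.

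It remains to treat a window $W$ containing a point $x$ that is not bad. Let $\ell$ be the last level with $|I_\ell(x)|\ge R/m$; level $0$ qualifies. Write $I=I_\ell(x)$. Since condition 2 fails, $W\subset I$.

If $\ell=L$, then $\phi$ is affine on $I$. Its oscillation on $W$ is at most $2|W|/|I|\le2/R$, so $W$ is flat.

If $\ell<L$, then $|I|\le R|I_{\ell+1}(x)|<R^2/m$, since condition 1 fails. In each cell $I'$ of the same level and type with $|I'|\ge|I|$, take the interval $W'$ in the same relative position as $W$ in $I$. Then $\phi_{W'}=\phi_W$, and
$$|W'|=|I'|\,|W|/|I|\ge\max\{1/m,\ |I'|/R^2\}.$$
Since condition 3 fails, these lengths sum to at least $R^{-3}$. ∎

A *sampler* produces independent pairs $(X,Y)$ with $X$ uniform on $[0,1]$, $\mathbb E[Y^2\mid X]\le2$, and regression function $g$ bounded by one. The observations form a sampler with $g=f$.

Let $\mathcal J$ be a family of non-overlapping intervals of total length $S$. To *pool* over $\mathcal J$, draw until $X$ falls in some $I\in\mathcal J$. Return the relative position of $X$ in $I$, together with $Y$. This is again a sampler, with regression function
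$$g'=\sum_{I\in\mathcal J}\frac{|I|}{S}\,g_I.\tag{2}$$

Let $\Pi$ be the orthogonal projection onto step functions with $D$ equal bins. The square root in Theorem 3.2 comes from the next lemma.

**Lemma 4.5** (Comparing profiles). *Let $|I|,|W|\ge1/(2m)$, $\tau\in(0,1]$ and $p\in(0,\frac12]$. From $Cm(\sqrt D\,\tau^{-2}+\tau^{-4})\log(1/p)$ draws of a sampler, one can estimate $\|\Pi(g_I-g_W)\|^2$ within $\tau^2$, and $\int_0^1g_W$ within $\tau$, each with failure probability at most $p$.*

*Proof.* Let $Z_I=Y|I|^{-1}\sqrt D\,\mathbf e_h\in\mathbb R^D$ if $X$ lies in the $h$-th of $D$ equal parts of $I$, and let $Z_I=0$ if $X\notin I$. Its mean is the coefficient vector of $\Pi g_I$ in the orthonormal basis of bins. Its second moment matrix is diagonal, with entries at most $2/|I|\le4m$.

Thus $Z_I-Z_W$ has a mean $\mathbf v$ with $\|\mathbf v\|_2=\|\Pi(g_I-g_W)\|\le2$, and covariance $\Sigma\preceq16m\,\mathrm{Id}$. Average it over two independent batches of size $n_1$ and take the inner product of the averages. The result has mean $\|\mathbf v\|_2^2$ and variance
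$$\frac{2\mathbf v^\top\Sigma\mathbf v}{n_1}+\frac{\operatorname{tr}\Sigma^2}{n_1^2}\le\frac{128m}{n_1}+\frac{256m^2D}{n_1^2}.$$
This is at most $\tau^4/4$ for $n_1\ge Cm(\sqrt D\tau^{-2}+\tau^{-4})$. Apply Chebyshev's inequality and take the median of $C\log(1/p)$ repetitions. For $\int g_W$, take a median of means of $Y\mathbf 1\{X\in W\}/|W|$, whose variance is at most $4m$. ∎

**The estimator.** Set
$$R=\lceil13dP^3/\varepsilon\rceil,\qquad m=R\lceil V^{1/d}\rceil,\qquad \tau=R^{-2d-1},\qquad D=\lceil4V/\tau^2\rceil,$$
$$e_i=R^{2i}\tau,\qquad E_i=2R^{3/2}e_i.$$
Since $P\ge4$, we have $R\ge256$, and so $8E_i\le e_{i+1}$. A *candidate* is an interval in $[0,1]$ of length at least $1/(2m)$ whose endpoints are multiples of $1/(mD)$.

To compute $\widehat f(x)$, start with $x_0=x$ and the sampler given by the observations. For $i=0,\dots,d-1$, do the following.

1. Let $W$ be the window containing $x_i$. From one set of fresh draws, compute the estimates of Lemma 4.5 for $W$ and all candidates $I$, with total failure probability at most $1/R$.
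2. Accept $I$ if its estimate is at most $10E_i^2$. By weighted interval scheduling, find a non-overlapping family $\mathcal J$ of accepted candidates with maximal total length $S$.
3. If $S<1/(4R^3)$ or $i=d-1$, return the estimate of $\int g_W$, clipped to $[-1,1]$. Otherwise pool over $\mathcal J$, and let $x_{i+1}$ be the relative position of $x_i$ in $W$.

If the observations run out, return $0$. Different points $x$ reuse the same observations.

Accepted intervals are only approximate copies, so the pooled regression function need not be a chain. The last lemma controls this error.

**Lemma 4.6** (One round). *Let $\phi$ be a chain with $|\phi|\le1$ and $\operatorname{TV}(\phi)\le V$. Suppose that in round $i$ we have $\|g-\phi\|\le e_i$ and $\|g_W-\phi_W\|\le E_i$, and that all estimates meet their tolerances.*

*(a) If $W$ is recurrent for $\phi$, then $S\ge1/(4R^3)$.*

*(b) If $S\ge1/(4R^3)$, then $\|g'-\phi_W\|\le e_{i+1}$.*

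*Proof.* Write $E=E_i\ge\tau$ and $\Delta_I=\|g_I-\phi_I\|$. Every non-overlapping family satisfies
$$\sum_I|I|\,\Delta_I^2\le\|g-\phi\|^2\le\frac{E^2}{4R^3}.\tag{3}$$

(a) Shrink each copy $W'$ to the largest grid interval $I\subset W'$. Each endpoint moves by at most $1/(mD)\le|W'|/D$. Hence $|I|\ge|W'|/2$, so $I$ is a candidate. Also $\phi_I(x)=\phi_W(x')$ for some $x'$ with $|x'-x|\le1/D$. Therefore
$$\|\phi_I-\phi_W\|^2\le2\int_0^1\operatorname{TV}\big(\phi_W;[x-\tfrac1D,x+\tfrac1D]\cap[0,1]\big)\,dx\le\frac{4V}D\le\tau^2.$$
These intervals have total length at least $1/(2R^3)$. By (3), those with $\Delta_I>E$ account for at most $1/(4R^3)$. Each of the others has $\|g_I-g_W\|\le3E$. Its estimate is at most $9E^2+\tau^2$, so it is accepted.

(b) For every interval $I$, summing squared oscillations over the bins gives $\|(\mathrm{Id}-\Pi)\phi_I\|^2\le2V/D\le\tau^2$. An accepted $I$ has $\|\Pi(g_I-g_W)\|\le\sqrt{11}E\le4E$. Hence
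$$\begin{aligned}\|g_I-\phi_W\|&\le\|(\mathrm{Id}-\Pi)g_I\|+\|\Pi(g_I-g_W)\|+\|\Pi(g_W-\phi_W)\|+\|(\mathrm{Id}-\Pi)\phi_W\|\\&\le(\Delta_I+\tau)+4E+E+\tau\le\Delta_I+7E.\end{aligned}$$
By (3) and Cauchy–Schwarz, $\sum_{I\in\mathcal J}(|I|/S)\Delta_I\le E$. Now (2) gives $\|g'-\phi_W\|\le8E\le e_{i+1}$. ∎

A round magnifies the domain by $m\ge V^{1/d}$. It increases the error and the cost of a draw only by powers of $R$, which does not depend on $V$. Appendix B completes the count.

## 5 Discussion

Under Assumption P and at polynomial width, the bound $\widetilde O(L^2w^2/n)$ cannot in general be made efficient beyond two blocks. Efficient estimators can use the number of pieces and the second variation of the target, and its compositional form gains them at most $n^{o(1)}$. In a scalar chain the compositional form can be used. Under Assumption X it halves the sample exponent, to leading order.

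Three questions remain. For chains we identify the leading exponent of the sample size, but neither the term $O(\sqrt\gamma)$ nor the dependence on $\varepsilon$ is claimed to be sharp. Both lower bounds are conditional and say nothing about constant width. Finally, the hard instances of Theorem 3.1 need only intermediate dimension $O(n^{\delta})$, while Lemma 4.4 needs dimension one. We do not know the exponent for a fixed dimension of two or more.

## References

- Acharya, J., Diakonikolas, I., Li, J., Schmidt, L. (2016). Fast algorithms for segmented regression. *ICML*.
- Alekhnovich, M. (2003). More on average case vs approximation complexity. *FOCS*.
- Barak, B., Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. *COLT*.
- Bickel, P., Ritov, Y. (1988). Estimating integrated squared density derivatives. *Sankhyā A*.
- Buades, A., Coll, B., Morel, J.-M. (2005). A non-local algorithm for image denoising. *CVPR*.
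- Cai, J.-F., Li, J., Xia, D. (2022). Provable tensor-train format tensor completion by Riemannian optimization. *JMLR*.
- Chen, S., Gollakota, A., Klivans, A., Meka, R. (2022). Hardness of noise-free learning for two-hidden-layer neural networks. arXiv:2202.05258.
- Daniely, A., Vardi, G. (2021). From local pseudorandom generators to hardness of learning. arXiv:2101.08303.
- Decatur, S., Goldreich, O., Ron, D. (1999). Computational sample complexity. *SIAM J. Comput.*
- Feige, U. (2002). Relations between average case complexity and approximation complexity. *STOC*.
- Ganguli, A., Constantinescu, E. (2026). A function-space dichotomy for compositional learning. arXiv:2607.06382.
- Goldreich, O. (2000). Candidate one-way functions based on expander graphs. *ECCC*.
- Goldreich, O., Goldwasser, S., Micali, S. (1986). How to construct random functions. *J. ACM*.
- Jacquin, A. (1992). Image coding based on a fractal theory of iterated contractive image transformations. *IEEE Trans. Image Process.*
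- Jain, A., Lin, H., Sahai, A. (2021). Indistinguishability obfuscation from well-founded assumptions. *STOC*.
- Jiang, T., Gao, M., Cai, S. (2026). Depth enables local entropy: Quadratic depth dependence in deep variation-norm ReLU regression. arXiv preprint.
- Kong, W., Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- Kothari, P., Mori, R., O'Donnell, R., Witmer, D. (2017). Sum of squares lower bounds for refuting any CSP. *STOC*.
- Ma, Z., Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.*
- Mammen, E., van de Geer, S. (1997). Locally adaptive regression splines. *Ann. Statist.*
- Milnor, J., Thurston, W. (1988). On iterated maps of the interval. *Lecture Notes in Math.* 1342.
- Nakhleh, J., Nowak, R. (2026). Deep neural variation spaces. arXiv:2607.05546.
- Parhi, R., Nowak, R. (2022). What kinds of functions do deep neural networks learn? *SIAM J. Math. Data Sci.*
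- Telgarsky, M. (2016). Benefits of depth in neural networks. *COLT*.

## A Proof of Theorem 3.1

### A.1 The spline estimator

If $\Psi\ge1$, use the zero estimator. Otherwise put $k=\lceil n\Psi\rceil$. Since $\kappa\ge n^{-1/2}$, we have $n\Psi\ge1$, so $k\le2n\Psi$.

*Approximation.* We find a continuous piecewise-affine $h$ with at most $2k$ pieces, $|h|\le1$ and $\|h-f\|^2\le Ck/n$. If $k\ge(w+1)^L$, take $h=f$. Otherwise $k\ge(\kappa^2n)^{1/5}$. Cut $[0,2]$ at the multiples of $2/k$ and at the $k$-quantiles of $|f''|$. By (F1), this gives at most $2k$ intervals of length at most $2/k$, whose interiors have $|f''|$-mass at most $2\kappa/k$. The linear interpolant $h$ has error at most $4\kappa/k^2$, and $\kappa^2/k^4\le k/n$.

*Estimation.* Let $\mathcal G$ consist of the piecewise-affine functions, not necessarily continuous, with at most $4k$ pieces, breakpoints in $(2/n)\mathbb Z$, and end values in $n^{-1}\mathbb Z\cap[-1,1]$. Replace $h$ by its chord on each grid cell whose interior contains a breakpoint, and round the end values. This yields a member of $\mathcal G$ within squared distance $Ck/n$ of $f$.

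Since $\log|\mathcal G|\le Ck\log n$, (F4) gives risk $C\Psi\log n$. Dynamic programming over the breakpoints computes the least-squares fit in polynomial time.

### A.2 The lower bound

*Parameters.* Put $k'=n\min\{1,n^{-\delta}\Psi\}$. If $k'<1$, the claim follows from (F3). Otherwise set
$$d_0=\lceil3/\beta\rceil,\qquad d=\min\{L,d_0\},\qquad b=\lfloor (k')^{1/d}\rfloor,$$
$$k=b^d,\qquad\lambda=\sqrt{k/n},\qquad\nu=\lceil n^{\delta/(2d_0)}\rceil.$$
Then $2^{-d}k'\le k\le k'\le n$. For $\omega\in\{0,1\}^k$, let $f_\omega=\lambda\sum_{\mathbf j}\omega_{\mathbf j}\varphi_{\mathbf j}$, so that $|f_\omega|\le1$.

*A pseudorandom table.* The length $b\nu$ is at most a fixed power of $\nu$. Composing generators from Assumption P a bounded number of times, and truncating, gives a pseudorandom map
$$(G_0,\dots,G_{b-1}):\{0,1\}^\nu\to\{0,1\}^{b\nu}$$
of constant locality $r$.

For a uniform seed, the table $\omega$ of Lemma 4.2 is also pseudorandom. To see this, list the at most $dn$ internal nodes of the $b$-ary tree level by level. In the $i$-th hybrid, give the root and the children of the first $i$ nodes independent uniform labels, and compute the other labels by the generator. Consecutive hybrids differ in one application of the generator to a uniform label that is used nowhere else. Since $n$ is polynomial in $\nu$, circuits of size $n^{O(1)}$ distinguish $\omega$ from a uniform table with advantage $n^{-\omega(1)}$.

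*Membership.* If $d=L$, then $b\le n^{-\delta/d_0}(w+1)$. If $d=d_0$, the same bound follows from $b\le n^{1/d_0}$ and $w\ge n^{3/d_0}$. So $\nu b=o(w)$, and the blocks of Lemma 4.2 fit the width for large $n$. Since $k\le n^{-\delta}(\kappa^2n)^{1/5}$,
$$\lambda(2C_r\nu b^2)^d=(2C_r\nu)^d\,k^{5/2}n^{-1/2}\le O(n^{\delta/2})\,n^{-5\delta/2}\kappa\le\kappa$$
for large $n$. By Lemma 4.1, $f_\omega\in\mathcal C_{L,w}(A)$ for every seed.

*Risk for a uniform table.* We use Assouad's argument. Flipping $\omega_{\mathbf j}$ changes the sample law by Kullback–Leibler divergence $n\lambda^2\|\varphi_{\mathbf j}\|^2/2\le\frac12$, by (1). By Pinsker's inequality, the total variation distance is at most $\frac12$.

On the set $\{\varphi_{\mathbf j}>0\}$, the squared errors of any function against the two targets sum to at least $\lambda^2\|\varphi_{\mathbf j}\|^2/2$. The expected error there, averaged over the two targets, is thus at least $\lambda^2\|\varphi_{\mathbf j}\|^2/8$. Summing over $\mathbf j$ and using (1), every estimator has average error at least $3^{-d}\lambda^2/8$ when $\omega$ is uniform.

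*Transfer.* Given a table $\omega$, simulate $n$ observations from $f_\omega$ and draw a fresh $T\sim\mu$. Run the efficient estimator, and accept with probability $(\widehat f(T)-f_\omega(T))^2/4$. This test has polynomial size, and its acceptance probability is a quarter of the expected squared error. Hence the error averaged over seeds is at least
$$\frac{3^{-d}\lambda^2}8-n^{-\omega(1)}\ge\frac{6^{-d_0}}{16}\cdot\frac{k'}n$$
for large $n$. All these targets lie in the class, which proves part (b). ∎

## B Proof of Theorem 3.2

*Regular rounds.* Suppose first that the supply of observations is infinite. Let $x$ be uniform and independent of it. Put $\phi^0=f$ and $\phi^{i+1}=(\phi^i)_W$, where $W$ is the window of round $i$. Then $\phi^i(x_i)=f(x)$.

The rounds before round $i$ use only the first $i$ base-$m$ digits of $x$. Given their history, $W$ is uniform among the windows, and the unused observations are independent with their original law.

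Call round $i$ *regular* if $W$ is flat or recurrent for $\phi^i$, $\|g_W-\phi^i_W\|\le E_i$, and all estimates meet their tolerances. Suppose $\|g-\phi^i\|\le e_i$ at the start of the round. By Lemma 4.4, and by (3) applied to the windows, the round is irregular with conditional probability at most
$$\frac{2P^3}R+\frac1{4R^3}+\frac1R\le\frac{3P^3}R.$$
The hypothesis holds for $i=0$. By Lemma 4.6(b), it passes from a regular round to the next round. So all executed rounds are regular with probability at least $1-3dP^3/R$.

*Error.* On this event, suppose the procedure stops in round $i$. Its error is at most $\tau+E_i$ plus the oscillation of $\phi^i$ on $W$. We have $\tau+E_i\le2e_d=2/R$.

If $i<d-1$, Lemma 4.6(a) shows that $W$ is not recurrent. It is therefore flat, and the oscillation is at most $2/R$.

If $i=d-1$, the oscillation equals $\operatorname{osc}(x)$, the oscillation of $f$ on the cell of length $m^{-d}$ containing $x$. It satisfies $\mathbb E\operatorname{osc}(x)^2\le2V/m^d\le2/R$.

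In both cases, $|\widehat f(x)-f(x)|\le4/R+\operatorname{osc}(x)$.

*Sample size.* There are at most $(mD)^2$ candidates. By Lemma 4.5 and a union bound, a round needs at most $Cm\sqrt V\tau^{-4}\log(mDR)$ draws.

Given the history, the sampler of round $i$ keeps an observation exactly when its design point lies in a fixed set. That set has measure at least $(4R^3)^{-i}$, whether or not the earlier rounds were regular. The expected number of observations used is therefore at most
$$Cd\,(4R^3)^d\,m\sqrt V\tau^{-4}\log(mDR)\le V^{1/2+1/d}\log(2V)\,R^{C'd}.$$
Since $R\le(dLw/\varepsilon)^{C''}$, this is at most $n/R$ when the constant in the theorem is large enough. By Markov's inequality, $n$ observations run out with probability at most $1/R$.

The squared error never exceeds $4$. Altogether,
$$\mathbb E\|\widehat f-f\|^2\le4\Big(\frac{3dP^3}R+\frac1R\Big)+\frac{32}{R^2}+\frac4R\le\frac{13dP^3}R\le\varepsilon .$$

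*Running time.* The output is a step function on $m^d\le(2R)^dV$ cells. The hypothesis on $n$ gives $m^d\le n^2$ and $D\le n^2$. So the whole function is computed in time $n^C$.

*Variation in the class.* Let $f\in\mathcal S_{L,w}(A)$ with $\kappa\ge1$. Counting pieces gives $\operatorname{TV}(f)\le2(w+1)^L$. Next, cut $[0,2]$ into $k=\lceil\sqrt\kappa\rceil$ equal intervals. On each interval, $f'$ differs from its mean by at most the $|f''|$-mass of the interior, and $f$ changes by at most $2$ between the endpoints. By (F1),
$$\operatorname{TV}(f)\le2k+4\kappa/k\le8\sqrt\kappa.$$
Hence $\operatorname{TV}(f)\le8K$. ∎

## C Proof of Theorem 3.3

*Targets.* Set
$$d=\min\{L,\lceil3/\beta\rceil\},\qquad b=\lceil n^{(2+\delta/2)/d}\rceil,\qquad\lambda=\frac{\theta}{1+2\sqrt{\log n}}.$$
For either value of $d$, the hypotheses give $w+1\ge n^{(2+\delta)/d}$. For large $n$ we thus have $6b\le w$, and
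$$\lambda(32b^2)^d=O(n^{4+\delta})\le n^{4+2\delta}\le\kappa.$$
By Lemmas 4.1 and 4.3, $f_x=\lambda y_d\prod_\ell x_{\ell,j_\ell}$ agrees almost everywhere with a member of $\mathcal S_{L,w}(A)$, for every $x\in\{\pm1\}^{db}$. It has $\|f_x\|^2=\lambda^2/3$.

Suppose an efficient estimator has risk at most $\lambda^2/12$ for infinitely many $n$. Pass to a subsequence on which $d$ is constant. Clip the estimator to $[-\lambda,\lambda]$, which does not increase its error on these targets.

*From equations to design points.* Take $N=db$ variables, arranged in $d$ groups of size $b$. Keep only the equations with one variable in each group. An equation is kept with probability at least $d!/d^d$, so $O(n)$ equations supply $n+1$ kept ones with probability $1-o(1)$. Since $n\le b^{d/(2+\delta/2)}$, this uses fewer than $N^{d/2-\delta'}$ equations for some fixed $\delta'>0$.

A kept equation is a uniform tuple $\mathbf j$ with a label $z$. Draw $y_d$ uniformly from $[0,1]$. Recover $y_{d-1},\dots,y_0$ by choosing one of the two tent preimages at random at each step. Then $T=2y_0$ has law $\mu$ and digits $\mathbf j$. In the planted case, $z$ has conditional mean $\theta\chi$, where $\chi=\prod_\ell x_{\ell,j_\ell}$.

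*From labels to Gaussian responses.* Put $a=\lambda y_d$. Draw $U$ distributed as $|N(a,1)|$, and then a sign $e'$ of mean $\min\{1,\tanh(aU)/\theta\}$. Return $Y=Uze'$.

A variable with law $N(a\chi,1)$ has modulus distributed as $U$, and given the modulus its sign has mean $\chi\tanh(aU)$. In the planted case, $Y$ has this conditional law whenever $aU\le\theta$. That inequality holds if $U\le1+2\sqrt{\log n}$, which fails with probability at most $2n^{-2}$. So the first $n$ kept equations give a sample within total variation $2/n$ of a regression sample from $f_x$.

*The test.* Train $\widehat f$ on this sample. Using $(T,y_d,z)$ from the last kept equation, accept with probability
$$\tfrac12\big(1+z\,y_d\,\widehat f(T)/\lambda\big).$$
With uniform labels, the acceptance probability is $\frac12$, up to the $o(1)$ chance of keeping too few equations. In the planted case it is $\frac12+\theta\,\mathbb E\langle\widehat f,f_x\rangle/(2\lambda^2)+o(1)$, where the expectation is over a true regression sample. By Cauchy–Schwarz,
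$$\mathbb E\langle\widehat f,f_x\rangle\ge\frac{\lambda^2}3-\frac\lambda{\sqrt3}\cdot\frac\lambda{\sqrt{12}}=\frac{\lambda^2}6 .$$
The test has size polynomial in $N$, and its advantage is at least $\theta/12-o(1)$ for infinitely many $N$. This contradicts Assumption X. Hence the risk exceeds $\lambda^2/12\ge c_\theta/\log n$ for all large $n$. ∎

## D Proof of Corollary 3.4

We have $\kappa=w^{aL}\ge1$ and $w^\gamma\le K\le2^Lw^\gamma$. Also,
$$\Psi=\min\big\{(w+1)^L/n,\ (\sqrt\kappa/n)^{4/5}\big\}.$$
If $\alpha>\gamma$, then $\Psi$ is polynomially small in $n$, and Theorem 3.1(a) gives risk $o(1/\log n)$. If $\alpha<\gamma$, then $\Psi$ is polynomially large, and Theorem 3.1(b) bounds the risk below by a constant.

For chains, $\alpha<\gamma/2$ gives $K\ge n^{2+\delta}$ for some $\delta>0$, so Theorem 3.3 applies. Conversely, use Theorem 3.2 with $\varepsilon=(\log n)^{-2}$ and $d=\lceil\sqrt\gamma\rceil$. It requires $w^{\gamma/2+\gamma/d+Cd+o(1)}$ samples, and $\gamma/d+Cd\le(1+2C)\sqrt\gamma$.

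The last assertion follows from (F2). ∎
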